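\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1.1in]{geometry}

\newcommand{\CC}{\mathbb C}
\DeclareMathOperator{\Ker}{Ker}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\diag}{diag}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}

\title{On the rank drop of operator determinants at critical points of eigencurves: a short proof}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Let $A+\lambda B+\mu C$ be an $n\times n$ bivariate matrix pencil such that $B$ and $C$ are nonsingular and the eigenvalues $\mu$ are simple for all but finitely many $\lambda$. Plestenjak showed that a related $2n^2\times 2n^2$ pencil of operator determinants has normal rank $2n^2-n$, and that its rank drops at the $\lambda$-coordinate of every 2D point, in particular of every zero-group-velocity point. We give a short proof of this theorem. The normal rank is read off from a direct sum of $2\times2$ blocks. The rank drop follows from two dimension counts that treat all 2D points at once, without multiplicities, Jordan chains or case distinctions. Under the same assumptions we also show that every finite eigenvalue of the related pencil comes from a 2D point.
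\end{abstract}

\section{Introduction}

Given $A,B,C\in\CC^{n\times n}$, the pairs $(\lambda,\mu)\in\CC^2$ for which
\begin{equation}\label{eq:ABC}
(A+\lambda B+\mu C)x=0
\end{equation}
has a solution $x\neq0$ make up the eigencurves of the pencil $A+\lambda B+\mu C$. For fixed $\lambda$, \eqref{eq:ABC} is a generalized eigenvalue problem (GEP) in $\mu$. A point where a simple eigenvalue $\mu(\lambda)$ satisfies $\mu'(\lambda)=0$ is called a zero-group-velocity (ZGV) point. Differentiating \eqref{eq:ABC} and multiplying by a left eigenvector shows that ZGV points belong to the following class, introduced in \cite{P}.

\begin{definition}\label{def:2D}
A pair $(\lambda_0,\mu_0)\in\CC^2$ is a \emph{2D point} if the matrix $W=A+\lambda_0B+\mu_0C$ satisfies
\begin{equation}\label{eq:2D}
Wx=0,\qquad y^HW=0,\qquad y^HBx=0
\end{equation}
for some nonzero $x,y\in\CC^n$.
\end{definition}

To compute all such points, Plestenjak \cite{P} couples \eqref{eq:ABC} with the equation
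\[
\left(\begin{bmatrix}A&0\\B&A\end{bmatrix}
+\lambda\begin{bmatrix}B&0\\0&B\end{bmatrix}
+\mu\begin{bmatrix}C&0\\0&C\end{bmatrix}\right)w=0 .
\]
The result is a singular two-parameter eigenvalue problem (2EP). Elimination of $\mu$ leads to the pencil $\Delta(\lambda)=\Delta_1-\lambda\Delta_0$ formed by the operator determinants
\begin{equation}\label{eq:Delta01}
\Delta_0=B\otimes\begin{bmatrix}C&0\\0&C\end{bmatrix}-C\otimes\begin{bmatrix}B&0\\0&B\end{bmatrix},\qquad
\Delta_1=C\otimes\begin{bmatrix}A&0\\B&A\end{bmatrix}-A\otimes\begin{bmatrix}C&0\\0&C\end{bmatrix}.
\end{equation}
Its \emph{normal rank} is the maximum of $\rank\Delta(\lambda)$ over $\lambda\in\CC$, and its \emph{finite eigenvalues} are the values of $\lambda$ at which the rank is smaller. The main result of \cite{P}, Theorem~4.1, assumes that $B$ and $C$ are nonsingular and that the eigenvalues $\mu$ are simple for all but finitely many $\lambda$. It states that the normal rank is $2n^2-n$ and that the $\lambda$-coordinate of each 2D point is an eigenvalue.

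The proof in \cite{P} first characterizes 2D points by multiple eigenvalues and sorts them into four types according to algebraic and geometric multiplicity. Three types are handled with generalized eigenvectors. The fourth splits into two subcases, and for one of these the details are omitted in favour of a reference to a similar argument of Muhi\v{c} and Plestenjak \cite[Thm.~4]{MP}. We know of no other proof. The general result of Ko\v{s}ir and Plestenjak \cite[Thm.~10]{KP} on singular 2EPs, obtained from the Kronecker canonical form and stratification theory, concerns solutions outside the common factor of the two characteristic polynomials. Here the second polynomial is the square of the first, so there are no such solutions.

Our aim is a complete proof that needs no classification. The difficulty is that at a 2D point the GEP may lack a basis of eigenvectors from which to build $\Ker\Delta(\lambda_0)$. We therefore count kernel vectors instead of constructing them. The gap between the dimensions of the symmetric and the skew-symmetric tensors gives $n$ kernel vectors for every $\lambda$, and \eqref{eq:2D} gives one more. From \cite{P} we keep two ideas: diagonalizing the GEP at a generic $\lambda$, and seeking the extra kernel vector among decomposable tensors.

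Section~\ref{sec:aux} contains the notation and two lemmas. In Section~\ref{sec:main} we prove the theorem and then its converse. Section~\ref{sec:ex} illustrates the proof on two small pencils.

\section{Auxiliary results}\label{sec:aux}

Beyond elementary linear algebra, the only result that we quote is the analyticity of simple eigenvalues and their eigenvectors, see, e.g., \cite{GLO}.

\begin{lemma}\label{lem:analytic}
If an analytic $n\times n$ matrix function $G(\lambda)$ has $n$ distinct eigenvalues at some point, then on a disc around this point $GQ=QM$, where $Q(\lambda)$ is analytic and nonsingular, and $M(\lambda)$ is analytic and diagonal with pairwise distinct diagonal entries.
\end{lemma}

For an analytic matrix function $F(\lambda)$ we write
\[
\widehat F=\begin{bmatrix}F&0\\F'&F\end{bmatrix},
\]
a device familiar from the theory of matrix functions \cite{Mathias}. The product rule says that $\widehat{FG}=\widehat F\widehat G$, and $\widehat F$ is nonsingular wherever $F$ is. Put $P=A+\lambda B$ and, for any constant $\mu$, put $W=P+\mu C$. Then $P'=W'=B$ and \eqref{eq:Delta01} becomes
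\begin{equation}\label{eq:Delta}
\Delta(\lambda)=C\otimes\widehat P-P\otimes\widehat C=C\otimes\widehat W-W\otimes\widehat C .
\end{equation}

Let $\mathcal S\subseteq\CC^n\otimes\CC^n$ be the space of symmetric tensors. It is spanned by the vectors $v\otimes v$ and has dimension $n(n+1)/2$, while the space of skew-symmetric tensors has dimension $n(n-1)/2$. We embed $\mathcal S$ in $\CC^n\otimes\CC^{2n}$ as
\[
\mathcal T=(I_n\otimes J)\,\mathcal S,\qquad\text{where}\quad J=\begin{bmatrix}0\\I_n\end{bmatrix}.
\]

\begin{lemma}\label{lem:count}
For all $A,B,C\in\CC^{n\times n}$ and all $\lambda\in\CC$ we have $\dim(\mathcal T\cap\Ker\Delta(\lambda))\ge n$.
\end{lemma}

\begin{proof}
Since $\widehat PJ=JP$ and $\widehat CJ=JC$,
\[
\Delta(\lambda)(v\otimes Jv)=(I_n\otimes J)(Cv\otimes Pv-Pv\otimes Cv).
\]
The tensor in the last parentheses is skew-symmetric. Hence $\Delta(\lambda)$ maps $\mathcal T$, which has dimension $n(n+1)/2$, into a space of dimension $n(n-1)/2$.
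\end{proof}

The fact behind Lemma~\ref{lem:count} is known. Gungah, Alsubaie and Jaimoukha \cite[Thm.~4.4]{GAJ} use the action of $C\otimes P-P\otimes C$ on symmetric and skew-symmetric tensors to reduce the size of rectangular two-parameter problems. For $C=I$ the lemma is the classical bound for the symmetric solutions of $PX=XP^T$, cf.\ \cite{TZ}.

\section{Relation to the two-parameter eigenvalue problem}\label{sec:main}

We can now prove the theorem as it is stated in the revised version of \cite{P}.

\begin{theorem}[{\cite[Thm.~4.1]{P}}]\label{thm:main}
Let $A,B,C\in\CC^{n\times n}$, where $B$ and $C$ are nonsingular, and suppose that the GEP \eqref{eq:ABC} has $n$ simple eigenvalues $\mu$ for all but finitely many $\lambda$. Then:
\begin{enumerate}
\item[1)] the pencil $\Delta_1-\lambda\Delta_0$ has normal rank $2n^2-n$;
\item[2)] for every 2D point $(\lambda_0,\mu_0)$, the number $\lambda_0$ is an eigenvalue of $\Delta_1-\lambda\Delta_0$.
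\end{enumerate}
\end{theorem}

\begin{proof}
1) By Lemma~\ref{lem:count} the rank never exceeds $2n^2-n$, so we need only one $\lambda$ at which this value is attained. Lemma~\ref{lem:analytic}, applied to $-C^{-1}P$, gives a disc on which $PQ=-CQM$, with $Q$ nonsingular and $M=\diag(\mu_1,\dots,\mu_n)$ having distinct diagonal entries. No $\mu_i$ equals a constant $c$, because $\det(A+\lambda B+cC)$ is a polynomial in $\lambda$ with leading coefficient $\det B\ne0$. Thus the zeros of each $\mu_i'$ are isolated, and we can pick $\lambda$ in the disc at which all $\mu_i'$ are nonzero.

The product rule gives $\widehat P\widehat Q=-\widehat C\widehat Q\widehat M$, so by \eqref{eq:Delta}
\[
\Delta(\lambda)\,(Q\otimes\widehat Q)=(CQ\otimes\widehat C\widehat Q)\,(M\otimes I_{2n}-I_n\otimes\widehat M).
\]
The matrices $Q\otimes\widehat Q$ and $CQ\otimes\widehat C\widehat Q$ are nonsingular. The last factor is the direct sum of the blocks
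\[
\begin{bmatrix}\mu_i-\mu_j&0\\-\mu_j'&\mu_i-\mu_j\end{bmatrix},\qquad i,j=1,\dots,n,
\]
acting on the planes spanned by $e_i\otimes e_j$ and $e_i\otimes e_{n+j}$. A block has rank two if $i\ne j$ and rank one if $i=j$. Hence $\rank\Delta(\lambda)=2n^2-n$.

\smallskip
2) By 1) and Lemma~\ref{lem:count} it suffices to find a vector in $\Ker\Delta(\lambda_0)$ outside $\mathcal T$. Take $W,x,y$ from \eqref{eq:2D}. The $n\times(n+1)$ matrix $[\,Bx\ \ W\,]$ has the left null vector $y$, so its kernel has dimension at least two. We can therefore choose $\alpha\in\CC$ and $z\in\CC^n$ such that
\[
\alpha Bx+Wz=0\qquad\text{and}\qquad(\alpha,z)\ \text{is not a multiple of}\ (0,x).
\]
For $w=\left[\begin{smallmatrix}\alpha x\\ z\end{smallmatrix}\right]$ we have $\widehat Ww=0$, and \eqref{eq:Delta} yields
\[
\Delta(\lambda_0)(x\otimes w)=Cx\otimes\widehat Ww-Wx\otimes\widehat Cw=0 .
\]
If $x\otimes w$ belonged to $\mathcal T$, then $\alpha$ would be zero and $x\otimes z$ would be symmetric, making $z$ a multiple of $x$. This contradicts the choice of $(\alpha,z)$.
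\end{proof}

\begin{remark}\label{rem:assumptions}
The argument for 2) shows that $\dim\Ker\Delta(\lambda_0)\ge n+1$ at every 2D point, for arbitrary $A,B,C$. The assumptions serve only to determine the normal rank. There, $\det B\neq0$ can be replaced by the weaker condition that $\det(A+\lambda B+cC)\not\equiv0$ for each $c\in\CC$, with no other change in the proof. It cannot simply be dropped, since $n=1$, $B=0$, $C=1$ gives $\Delta(\lambda)\equiv0$.
\end{remark}

\subsection{The converse}

In \cite{P} the finite eigenvalues of $\Delta(\lambda)$ serve as candidates for $\lambda$-coordinates of 2D points. The following addition, which is not needed for Theorem~\ref{thm:main}, shows that no candidate is spurious.

\begin{corollary}\label{cor:converse}
Under the assumptions of Theorem~\ref{thm:main}, $\lambda_0\in\CC$ is an eigenvalue of $\Delta_1-\lambda\Delta_0$ if and only if $(\lambda_0,\mu_0)$ is a 2D point for some $\mu_0\in\CC$.
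\end{corollary}

\begin{proof}
Suppose that no 2D point has the first coordinate $\lambda_0$. In view of Theorem~\ref{thm:main} we must show that $\rank\Delta(\lambda_0)\ge2n^2-n$. At $\lambda_0$, the Schur form of $-C^{-1}P$ gives $PU=-CUR$, where $U$ is unitary and $R$ is upper triangular with diagonal entries $\mu_1,\dots,\mu_n$. Then
\[
\big((CU)^{-1}\otimes I_{2n}\big)\,\Delta(\lambda_0)\,(U\otimes I_{2n})=I_n\otimes\widehat P+R\otimes\widehat C
\]
is block upper triangular with diagonal blocks $\widehat W_i$, where $W_i=P+\mu_iC$ is singular.

Let $y\ne0$ satisfy $y^HW_i=0$. As $(\lambda_0,\mu_i)$ is not a 2D point, the functional $x\mapsto y^HBx$ is injective on $\Ker W_i$, so $\dim\Ker W_i=1$. If $\widehat W_i\left[\begin{smallmatrix}u\\v\end{smallmatrix}\right]=0$, then $W_iu=0$ and $y^HBu=-y^HW_iv=0$, whence $u=0$ and $v\in\Ker W_i$. Each of the $n$ diagonal blocks thus has rank $2n-1$. The rank of a block triangular matrix is at least the sum of the ranks of its diagonal blocks, which proves the claim.
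\end{proof}

\section{Examples}\label{sec:ex}

Both pencils below are taken from \cite{P} and satisfy the assumptions of Theorem~\ref{thm:main} with $n=2$. The first shows why the derivatives $\mu_i'$ enter the proof of 1).

\begin{example}
For the matrices
\[
A=\begin{bmatrix}3&0\\0&0\end{bmatrix},\qquad
B=\begin{bmatrix}0&1\\-1&-1\end{bmatrix},\qquad
C=\begin{bmatrix}-2&-2\\2&0\end{bmatrix}
\]
of \cite[Ex.~7.1]{P}, the GEP at $\lambda=1$ has the simple eigenvalues $1$ and $-1/2$. However, $(1,-1/2)$ is a 2D point with $x=(1,-2)^T$ and $y=(1,2)^T$, so $\rank\Delta(1)<6$. Simple eigenvalues and nonsingular $B$ and $C$ therefore do not by themselves guarantee rank $2n^2-n$ at a given $\lambda$. The further condition $\mu_i'\ne0$ is left implicit in the choice of a generic $\lambda$ in \cite{P}.
\end{example}

The second example shows Lemma~\ref{lem:count} supplying a kernel vector that the eigenvectors miss.

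\begin{example}
The pencil
\[
A+\lambda B+\mu C=\begin{bmatrix}\lambda+\mu&1\\0&\lambda+2\mu\end{bmatrix}
\]
of \cite[Ex.~2.9]{P} has the 2D point $(0,0)$, with $x=e_1$ and $y=e_2$. At $\lambda=0$ every eigenvector of the GEP is a multiple of $e_1$. Still, $\mathcal T\cap\Ker\Delta(0)$ contains the two vectors $e_1\otimes Je_1$ and $e_1\otimes Je_2+e_2\otimes Je_1$. The choice $\alpha=1$, $z=-e_2$ gives the third kernel vector $e_1\otimes\left[\begin{smallmatrix}e_1\\-e_2\end{smallmatrix}\right]$, which accounts for the rank drop.
\end{example}

\section{Conclusions}

For any $n\times n$ bivariate pencil, the kernel of $\Delta_1-\lambda\Delta_0$ has dimension at least $n$ everywhere and at least $n+1$ at the $\lambda$-coordinate of a 2D point. Both bounds come from counting dimensions. Together with one diagonalization they prove \cite[Thm.~4.1]{P} under its original assumptions, including the subcase whose details were omitted there. Under these assumptions the finite eigenvalues are exactly the $\lambda$-coordinates of the 2D points.

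\end{document}
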